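# Multi-step ahead prediction for non-parametric autoregressions with infinite variance via bootstrap: stable limits, pilot bandwidths and pertinence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordinary bootstrap of a mean or of a linear autoregression fails when the variance is infinite. We show that the forward bootstrap of a non-parametric autoregression does not. With a bootstrap series of full length and unsmoothed residuals, it reproduces the law of the estimation error of multi-step ahead $L_1$ and $L_2$ predictors, of predictive quantiles, and of the conditional coverage of a prediction interval, whenever that error is non-degenerate to first order. Our tail condition covers every stable domain of attraction with index in $(1,2]$, as well as laws in no domain of attraction. One choice of bandwidths serves all of them, so the tail index is never estimated. The bootstrap series must be generated with a bandwidth of larger order than the one used for prediction; we prove that this is necessary already for one-step ahead prediction.

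## 1 Introduction

Insurance losses, river flows and network traffic often have tails so heavy that a finite variance is doubtful, and their dynamics need not be linear. A basic model for such data is

$$X_t=m(X_{t-1})+\epsilon_t; \tag{1}$$

here $m$ is an unknown smooth function, and the $\epsilon_t$ are i.i.d. with law $F$ and mean zero. The series is stationary, and $\epsilon_t$ is independent of $\{X_s,s<t\}$. We observe $X_0,\dots,X_T$ and wish to predict $X_{T+k}$.

The forward bootstrap of Pan and Politis (2016) gives one-step ahead prediction intervals for this model. They call an interval *pertinent* if the bootstrap captures the law of the estimation error as well as that of the future innovations. Politis and Wu (2023) extended the method to several steps, and built a quantile prediction interval (QPI) and a pertinent prediction interval (PPI). One of their reasons for studying $L_1$ prediction is that the data may lack a second moment. Their theory, however, assumes moments of all orders. This leaves a natural question: *is the forward bootstrap pertinent when the variance is infinite?*

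Earlier work suggests that it is not. Athreya (1987) and Knight (1989) showed that the bootstrap law of a sample mean has a random limit in a non-normal stable domain of attraction. The usual repair is to shorten the bootstrap sample; see Arcones and Giné (1989), and Davis and Wu (1997) for linear autoregressions. Kernel smoothers also have stable limits under heavy tails (Hall et al., 2002; Peng and Yao, 2004), so one would expect them to need the same repair.

The existing theory of the autoregression bootstrap for these smoothers does not settle the matter, since it concerns normal limits (Franke et al., 2002; Krebs and Franke, 2018). More recently, Wu (2026) treated neural network estimators, obtaining pertinence from conditions imposed on the limit law of the predictive roots. We know of no consistency result for the full-length residual bootstrap of a Nadaraya–Watson estimator under infinite variance.

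**Remark.** The reason to hope for one is a matter of counting. The bootstrap of a mean fails because a sum of $T$ terms is governed by innovations of a size that occurs only a few times in the sample. A kernel estimator with bandwidth $h$ sums about $Th$ terms. Innovations of the size that governs this sum occur about $1/h$ times in the sample, and the bootstrap draws from all $T$ residuals. Localization thus shortens the bootstrap sample automatically.

In this paper we prove that this reasoning is correct at every fixed horizon. There are two obstacles.

- Under heavy tails, one innovation can outweigh a whole kernel window, so uniform consistency of the fitted model is unavailable. The bootstrap innovations are also discrete, so the usual mixing arguments do not apply.
- A multi-step forecast evaluates the fitted function on the whole line, including regions with almost no data.

We handle both by comparing empirical laws with smooth ones at a resolution finer than the bandwidth. No mixing property of the bootstrap series and no contraction condition on $m$ is used.

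Section 2 gives the algorithms and Section 3 their asymptotic properties. Section 4 contains examples, and Section 5 concludes. Proofs are in Appendix A.

## 2 Non-parametric forward bootstrap prediction

For a function $v$ and a law $G$, let $Q_k(v,G)$ be the law of $Y_k$, where

$$Y_0=X_T,\qquad Y_j=v(Y_{j-1})+e_j,\qquad e_j\ \text{i.i.d. from } G .$$

The conditional law of $X_{T+k}$ given the data is $Q_k=Q_k(m,F)$. We treat simulated laws as exact; that is, the number of Monte Carlo replications is infinite.

### 2.1 Bootstrap algorithm for point prediction and QPI

For a bandwidth $b$, the local constant estimator and its truncated version are

$$\widetilde m_b(x)=\frac{\sum_{t=1}^TK\big(\frac{x-X_{t-1}}b\big)X_t}{\sum_{t=1}^TK\big(\frac{x-X_{t-1}}b\big)},\qquad \widehat m_b=\max\{-C_m,\min(\widetilde m_b,C_m)\}, \tag{2}$$

with $0/0=0$. We use a bandwidth $h$ for prediction and a pilot bandwidth $g\ge h$.

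**Algorithm 1** (point prediction and QPI).

- *Step 1.* Compute $\widehat m_h$ and $\widehat m_g$.
- *Step 2.* Center the residuals $X_t-\widehat m_g(X_{t-1})$ at their mean. Call the results $\hat\epsilon_t$, and their empirical law $\widehat F$.
- *Step 3.* Put $\widehat Q_k=Q_k(\widehat m_h,\widehat F)$. The $L_2$ or $L_1$ predictor $\widehat X_{T+k}$ is its mean or median. The QPI $\widehat I$ runs from its $\alpha/2$ quantile to its $1-\alpha/2$ quantile.

### 2.2 Bootstrap algorithm for PPI

**Algorithm 2** (PPI).

- *Step 1.* Draw $X_0^*$ uniformly from the data. Generate $X_t^*=\widehat m_g(X_{t-1}^*)+\epsilon_t^*$ for $t=1,\dots,T$, with $\epsilon_t^*$ i.i.d. from $\widehat F$.
- *Step 2.* Compute $\widehat m_h^*$ from this series by (2). Put $\widehat Q_k^*=Q_k(\widehat m_h^*,\widehat F)$, and derive $\widehat X^*_{T+k}$ and $\widehat I^*$ from it as in Algorithm 1.
- *Step 3.* Independently draw $X^*_{T+k}$ from $Q_k^*=Q_k(\widehat m_g,\widehat F)$.
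- *Step 4.* The endpoints of the PPI are $\widehat X_{T+k}$ plus the $\alpha/2$ and $1-\alpha/2$ bootstrap quantiles of the root $X^*_{T+k}-\widehat X^*_{T+k}$.

**Remark.** These are Algorithms 1 and 3 of Politis and Wu (2023) for homoscedastic errors, with one change: the residuals come from the pilot fit. For $g=h$ there is no change.

## 3 Asymptotic properties

Put $\chi(u)=\min(u^2,|u|)$ and $U(u)=\mathbb E\chi(\epsilon_1/u)$. Define $a(s)$ by $sU(a(s))=1$; this is the norming function of Klass (1976). Write

$$n=Th,\qquad a=a(n),\qquad r=a/n .$$

The number $r$ will be the order of the estimation error. It enters neither algorithm. We assume:

- **A1** $m$ is twice continuously differentiable, and $m,m',m''$ are bounded. The constant $C_m$ is fixed and exceeds $\sup|m|$.
- **A2** $F$ has mean zero and a positive, continuously differentiable density $f$ with $\sup|f'/f|<\infty$.
- **A3** $\displaystyle\limsup_{u\to\infty}\ \frac{u\,\mathbb E|\epsilon_1|1\{|\epsilon_1|>u\}}{\mathbb E\epsilon_1^21\{|\epsilon_1|\le u\}}<\infty$.
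- **A4** $K$ is a symmetric, infinitely differentiable density, positive on $(-1,1)$ and zero elsewhere.
- **A5** The bandwidths are non-random, with $T^{-1/3}\le h\le g$ and $g^2=o(r)$.

**Remark.** Condition A3 holds if the variance is finite. By Karamata's theorem it also holds in every stable domain of attraction with index $\gamma\in(1,2]$. Condition A2 covers Student and logistic laws, but not the normal law. Since $r$ is at least of order $(Th)^{-1/2}$, the choice

$$g\asymp T^{-1/5},\qquad T^{-1/3}\le h=o(g) \tag{3}$$

satisfies A5 whatever the tails are.

Let $\pi$ be the stationary density, and let $\mathbb P^*$ denote probability given the data. The symbols $o_p$ and $O_p$ refer to the joint law of the data and the bootstrap draws. We compare an error $\Delta$ with its bootstrap version $\Delta^*$ through

$$\mathrm{KS}(\Delta,\Delta^*)=\sup_u\big|\mathbb P(\Delta\le u\mid X_T)-\mathbb P^*(\Delta^*\le u)\big| .$$

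This distance is unchanged when both errors are divided by $r$.

### 3.1 On one-step ahead prediction

A sum of about $n$ innovations is described by the exponent

$$\Psi_T(s)=n\int(e^{isy/a}-1)\,F(dy).$$

Let $\widehat\Psi_T$ be the same expression with $\widehat F$ in place of $F$. The following lemma is the precise form of the counting argument in Section 1.

**Lemma 3.1.** *Under A1–A5, $\widehat\Psi_T-\Psi_T\to0$ in probability, uniformly on compact sets. Every subsequence of $\Psi_T$ has a further subsequence that converges uniformly on compact sets. There are $c>0$ and $p>1$ such that each limit $\Psi$ satisfies $\operatorname{Re}\Psi(s)\le-c|s|^p$ for $|s|\ge1$.*

Given such a limit and a compactly supported Lipschitz function $J\not\equiv0$, let $\mathcal L_{x,J}$ be the distribution function with characteristic function

$$\varphi_{x,J}(s)=\exp\Big\{\pi(x)\int\Psi\Big(\frac{sJ(u)}{\pi(x)}\Big)du\Big\}. \tag{4}$$

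Its existence is shown in the proof of the next theorem. By Lemma 3.1 it has a bounded density. The one-step errors in the real and bootstrap worlds are

$$\Delta_1=\widehat m_h(X_T)-m(X_T),\qquad \Delta_1^*=\widehat m_h^*(X_T)-\widehat m_g(X_T).$$

**Theorem 3.1.** *Assume A1–A5. Along any subsequence on which $\Psi_T\to\Psi$ and $h/g\to\ell\in[0,1]$,*

$$\sup_u\big|\mathbb P(\Delta_1/r\le u\mid X_T)-\mathcal L_{X_T,K}(u)\big|\overset p\to0, \tag{5}$$

$$\sup_u\big|\mathbb P^*(\Delta_1^*/r\le u)-\mathcal L_{X_T,K}(u-S_T)\big|\overset p\to0 . \tag{6}$$

*Here $S_T=0$ if $\ell=0$. If $\ell>0$, then $S_T$ is a function of the data. Its conditional law given $X_T$ approaches $\mathcal L_{X_T,J_\ell}$ in the sense of (5), where*

$$J_\ell=K*K^{[\ell]}-K^{[\ell]}\not\equiv0,\qquad K^{[\ell]}(u)=\ell K(\ell u).$$

The bootstrap law therefore always has the right shape. Its only possible defect is a random shift caused by the noise in the pilot.

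**Corollary 3.1.** *Under A1–A5, $\mathrm{KS}(\Delta_1,\Delta_1^*)\overset p\to0$ if and only if $h/g\to0$.*

**Remark.** Such a shift is known in regression with finite variance; see Härdle and Marron (1991) and Cavaliere et al. (2026). Under-smoothing does not remove it. In particular, the choice $g=h$ in Theorem 3.3 of Politis and Wu (2023) needs to be modified; see Example 4.

### 3.2 On multi-step ahead prediction and PPI

Fix $k\ge1$ and $\alpha\in(0,1)$. Let $\tau$ be the mean, or the quantile of a fixed level in $(0,1)$. We consider the *estimation errors*

$$\Delta=\tau(\widehat Q_k)-\tau(Q_k),\qquad \Delta^*=\tau(\widehat Q_k^*)-\tau(Q_k^*), \tag{7}$$

and the *coverage errors*

$$\Delta=Q_k(\widehat I)-(1-\alpha),\qquad \Delta^*=Q_k^*(\widehat I^*)-(1-\alpha). \tag{8}$$

The distribution function of $Q_k$ is $H_k(\cdot\,;m(X_T))$, where

$$H_1(y;\theta)=F(y-\theta),\qquad H_{j+1}(y;\theta)=\int H_j\big(y;m(\theta+e)\big)F(de). \tag{9}$$

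Let $q_\beta(\theta)$ be the $\beta$ quantile of $H_k(\cdot\,;\theta)$. In cases (7) and (8) respectively, put

$$\Phi(\theta',\theta)=\tau(H_k(\cdot\,;\theta'))-\tau(H_k(\cdot\,;\theta)),$$

$$\Phi(\theta',\theta)=H_k(q_{1-\alpha/2}(\theta');\theta)-H_k(q_{\alpha/2}(\theta');\theta)-(1-\alpha).$$

The *sensitivity* $d(x)$ is $\partial\Phi/\partial\theta'$ evaluated at $\theta'=\theta=m(x)$.

**Theorem 3.2.** *Assume A1–A5 and $h/g\to0$.*

*(a) The distribution functions of $Q_k^*$ and $Q_k$ differ uniformly by $o_p(r)$, and $\tau(Q_k^*)-\tau(Q_k)=o_p(r)$.*

*(b) In both (7) and (8),*

$$\Delta=d(X_T)\Delta_1+o_p(r),\qquad \Delta^*=d(X_T)\Delta_1^*+o_p(r), \tag{10}$$

*and*

$$1\{d(X_T)\ne0\}\,\mathrm{KS}(\Delta,\Delta^*)\overset p\to0 . \tag{11}$$

To read this as pertinence, write the predictive root as $\{X_{T+k}-\tau(Q_k)\}-\Delta$, with $\Delta$ from (7). The two parts are independent given $X_T$, and their bootstrap versions are independent given the data. Part (a) matches the law of the first part, and (11) matches the law of the second.

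**Remark.** Only the first step of the forecast contributes to (10). At later steps the error of $\widehat m_h$ is averaged over the innovations and becomes negligible. A similar averaging underlies the multi-stage smoother of Chen et al. (2004). Note that (7) is the error of the predictor actually used, whereas Politis and Wu (2023) study the error of the iterate $\widehat m_h\circ\dots\circ\widehat m_h$.

The bootstrap law of the coverage error also yields a guarantee of the kind that Zhang and Politis (2020) obtained for linear regression.

**Corollary 3.2.** *Under the assumptions of Theorem 3.2, the conditional coverage given the data is $1-\alpha+O_p(r)$ for the QPI and $1-\alpha+o_p(1)$ for the PPI.*

*Moreover, fix $\beta\in(0,1)$, and let $c^*$ be the bootstrap $\beta$ quantile of $\Delta^*$ in (8). Let $\widetilde I$ be the QPI of nominal level $1-\alpha-c^*$. Then, with $d$ the sensitivity for (8),*

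$$1\{d(X_T)\neq0\}\,\Big|\mathbb P\big(Q_k(\widetilde I)\ge1-\alpha\mid X_T\big)-(1-\beta)\Big|\overset p\to0 .$$

## 4 Examples

**Example 1 (stable limits).** Let $F$ satisfy A2 and lie in a stable domain of attraction with index $\gamma\in(1,2]$. Then $a(j)^{-1}\sum_{t\le j}\epsilon_t$ converges in law to a centered stable variable $Z$, and $r$ is $(Th)^{1/\gamma-1}$ up to a slowly varying factor. By (4) and (10), the limit of $\Delta/r$ at the forecast origin $x$ is

$$d(x)\,\pi(x)^{1/\gamma-1}\Big(\int K^\gamma\Big)^{1/\gamma}Z .$$

With the bandwidths (3), the bootstrap recovers its index, skewness and scale without estimating any of them.

In case (7), $d\equiv1$ when $k=1$. If $m$ is monotone and not constant, differentiating (9) shows by induction that $\partial_\theta H_k$ has a strict and constant sign. The sensitivity in (7) then never vanishes, at any horizon.

**Example 2 (no domain of attraction).** Let

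$$f(y)\propto(1+y^2)^{-(1+\gamma)/2}\{2+\sin\log(1+y^2)\},\qquad 1<\gamma<2.$$

The tail is of order $u^{-\gamma}$, and A2 and A3 hold. The tail is not regularly varying, so $F$ lies in no domain of attraction. Conclusion (11) holds along the full sequence all the same.

**Example 3 (the parametric bootstrap fails on the same data).** Let $m$ be constant, and let $F$ be Student's law with $\gamma\in(1,2)$ degrees of freedom. If one fits the correct constant model, the forward bootstrap of the one-step error is the bootstrap of the sample mean, which is inconsistent (Athreya, 1987). If one fits the non-parametric model, it is consistent by Corollary 3.1. The price is the slower rate of the estimator.

**Example 4 (equal bandwidths).** Take $m(x)=\frac12\sin x$, standardized logistic innovations and $g=h=T^{-1/4}$. This satisfies our assumptions, and also those of Politis and Wu (2023) with their under-smoothing strategy. By Corollary 3.1, the bootstrap does not reproduce the law of $\Delta_1$. Hence the case $k=1$ of their Theorem 3.3 does not hold with $g=h$.

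## 5 Conclusions

Infinite variance does not destroy the pertinence of the non-parametric forward bootstrap. A pilot bandwidth of the usual order $T^{-1/5}$ and a prediction bandwidth of smaller order work for every innovation law satisfying A2 and A3.

We have treated first-order models with a bounded regression function, constant scale and fitted residuals. When the sensitivity vanishes, (10) says only that both errors are $o_p(r)$. This happens in Example 3 for $k\ge2$. The error then depends on averages over the whole sample, and we do not know whether Athreya's phenomenon returns.

## References

Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scand. J. Statist.* 28, 549–567.

Arcones, M. A. and Giné, E. (1989). The bootstrap of the mean with arbitrary bootstrap sample size. *Ann. Inst. H. Poincaré Probab. Statist.* 25, 457–481.

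Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* 15, 724–731.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø. and Zanelli, E. (2026). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.

Chen, R., Yang, L. and Hafner, C. (2004). Nonparametric multistep-ahead prediction in time series analysis. *J. R. Statist. Soc. B* 66, 669–686.

Davis, R. A. and Wu, W. (1997). Bootstrapping M-estimates in regression and autoregression with infinite variance. *Statist. Sinica* 7, 1135–1154.

Franke, J., Kreiss, J.-P. and Mammen, E. (2002). Bootstrap of kernel smoothing in nonlinear time series. *Bernoulli* 8, 1–37.

Hall, P., Peng, L. and Yao, Q. (2002). Prediction and nonparametric estimation for time series with heavy tails. *J. Time Ser. Anal.* 23, 313–331.

Härdle, W. and Marron, J. S. (1991). Bootstrap simultaneous error bars for nonparametric regression. *Ann. Statist.* 19, 778–796.

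Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* 14, 902–915.

Klass, M. J. (1976). Toward a universal law of the iterated logarithm, Part I. *Z. Wahrsch. Verw. Gebiete* 36, 165–178.

Knight, K. (1989). On the bootstrap of the sample mean in the infinite variance case. *Ann. Statist.* 17, 1168–1175.

Krebs, J. T. N. and Franke, J. E. (2018). The autoregression bootstrap for kernel estimates of smooth nonlinear functional time series. arXiv:1811.06172.

Pan, L. and Politis, D. N. (2016). Bootstrap prediction intervals for linear, nonlinear and nonparametric autoregressions. *J. Statist. Plann. Inference* 177, 1–27.

Peng, L. and Yao, Q. (2004). Nonparametric regression under dependent errors with infinite variance. *Ann. Inst. Statist. Math.* 56, 73–86.

Politis, D. N. and Wu, K. (2023). Multi-step ahead prediction intervals for non-parametric autoregressions via bootstrap: consistency, debiasing and pertinence. arXiv:2311.00294.

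Wu, K. (2026). Prediction inference of time series with standard ReLU deep neural networks. arXiv:2608.15362.

Zhang, Y. and Politis, D. N. (2020). Bootstrap prediction intervals with asymptotic conditional validity and unconditional guarantees. arXiv:2005.09145.

## Appendix A: Proofs

Assumptions A1–A5 are in force, $T$ is large, and $c,C$ are positive constants. Inequalities between random quantities are meant to hold with probability tending to one.

We identify a law with its distribution function. Thus $\|G-G'\|_\infty$ is the Kolmogorov distance, and $\|G-G'\|_1=\int|G-G'|$ is the Wasserstein distance.

### A.1 Preliminaries

**Tails.** Let $V(u)=\mathbb E\epsilon_1^21\{|\epsilon_1|\le u\}$. Differentiation gives $-uU'(u)=U(u)+V(u)/u^2$. By A3 and $f>0$, there is $p\in(1,2)$ with $(p-1)U(u)\le V(u)/u^2\le U(u)$ for $u\ge1$. Integrating,

$$\lambda^{-2}\le U(\lambda u)/U(u)\le\lambda^{-p}\qquad(u,\lambda\ge1). \tag{A.1}$$

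With $r_b=a(Tb)/(Tb)$, so that $r_h=r$, this gives

$$cn^{-1/2}\le r\le Cn^{1/p-1},\qquad r_b\le(h/b)^{1-1/p}\,r\quad(h\le b\le1). \tag{A.2}$$

By A5, $g\le T^{-c}$. Hence $r_1\log T$ and $(\log T/T)^{1/2}$ are $o(r)$. Fix $q\in(1,p)$.

**The two chains.** Write $Y_t=v(Y_{t-1})+e_t$ with $e_t\sim G$, where $(Y,v,G)$ is either $(X,m,F)$ or $(X^*,\widehat m_g,\widehat F)$. In both cases $G$ has mean zero.

Let $\mathbb E^\circ$ be $\mathbb E$ in the first case and $\mathbb E^*$ in the second. Let $\mathbb E_{t-1}$ condition on the past of $Y$, and in the second case also on the data. Let $\mu_Y$ be the empirical law of $Y_0,\dots,Y_{T-1}$. Let $F_T$ be that of $\epsilon_1,\dots,\epsilon_T$, with mean $\bar\epsilon$.

With $\delta_g=\widehat m_g-m$, the residuals are

$$\hat\epsilon_t=\epsilon_t-D(X_{t-1}),\qquad D=\delta_g-\int\delta_g\,d\mu_X+\bar\epsilon .$$

The event $|\bar\epsilon|\le1$ has probability tending to one, and on it $|D|\le C_0:=4C_m+1$. Unconditional expectations of bootstrap quantities are taken over this event. Since $\chi(u+w)\le4\chi(u)+4\chi(w)$, (A.1) gives for both chains

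$$\mathbb E\chi(e_t/u)\le CU(u),\qquad \mathbb P(|Y_t|\ge u)\le CU(u)\le Cu^{-p}\qquad(u\ge1). \tag{A.3}$$

In particular $\mathbb E|Y_t|^q\le C$. Also, $\Gamma(u):=U(u)^{-1}\int\chi(e/u)\,G(de)$ satisfies $\mathbb E\Gamma(u)\le C$.

**Smooth laws.** Let $\mathcal S$ be the set of mixtures of the laws $F(\cdot-\theta)$ with $|\theta|\le C_0+C_m$. By A2, $f$ is bounded, and the density $\psi$ of any member of $\mathcal S$ satisfies $cf\le\psi\le Cf$ and $|\psi'|\le C\psi$.

The stationary law belongs to $\mathcal S$. The transition kernel $\mathsf P$ of (1) dominates $cF$, so it contracts total variation by a factor $\rho<1$.

Define

$$\bar F=\int F(\cdot+D(z))\,\mu_X(dz),\qquad \bar\mu_Y=\int\bar G(\cdot-v(z))\,\mu_Y(dz),$$

where $\bar G=F$ for $Y=X$ and $\bar G=\bar F$ for $Y=X^*$. These laws belong to $\mathcal S$.

**A fine comparison of laws.** Put

$$R=n^{1/(1+p)},\qquad \eta=T^{-(p-1)/(15(p+1))},\qquad \nu=\eta n^{-1/2}.$$

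Since $h\ge T^{-1/3}$, we have

$$R^{-p}=R/n\le\eta^4\nu,\qquad \nu\le\eta h,\qquad \nu=o(r).$$

Let $A^w$ be the open $w$-neighborhood of a set $A$. For random laws, write $G_1\simeq G_2$ if

$$G_1(A)\le(1+C\eta)\,G_2(A^{C\eta h})+C\nu\quad\text{simultaneously for all Borel }A,$$

and the same holds with $G_1$ and $G_2$ exchanged. This relation is transitive. It is preserved when both laws are shifted by the same random amount, or convolved with the same random law.

Suppose that $G_1\simeq G_2\in\mathcal S$, and put $\zeta^\sharp(z)=\sup_{|u|<h}|\zeta(z+u)|$. Integration over level sets gives, simultaneously for all measurable $\zeta$ bounded by a fixed constant,

$$\int|\zeta|\,dG_1\le C\int\zeta^\sharp\,dF+C\nu . \tag{A.4}$$

Next, let $h\le b\le1$. Since $\nu\le\eta h$ and $G_2$ has a bounded density, every interval $I$ of length at most $Cb$ satisfies $|G_1(I)-G_2(I)|\le C\eta b$. Integrating by parts, we get for all Lipschitz $\zeta$

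$$\Big|\int_I\zeta\,d(G_1-G_2)\Big|\le C\eta b\Big(\sup_I|\zeta|+\int_I|\zeta'|\Big). \tag{A.5}$$

### A.2 Four auxiliary lemmas

The first lemma removes the dependence between the fit and the residuals by a covering argument, in the spirit of Akritas and Van Keilegom (2001).

**Lemma A.1.** *We have $\widehat F\simeq\bar F$, and $\mu_Y\simeq\bar\mu_Y$ for both chains. Moreover,*

$$\|\widehat F-\bar F\|_\infty\le C\eta\int|D|\,d\mu_X+o_p(r),\qquad \|F_T-F\|_1=o_p(r),$$

$$\|\mu_Y-\bar\mu_Y\|_j\le\|G-\bar G\|_j+o_p(r)\qquad(j=1,\infty).$$

**Proof.** *Step 1: concentration.* Put $N=R/(\eta^2h)$. Consider at most $e^N$ prescribed adapted sequences $(\xi_t)$ with $|\xi_t|\le1$. Since $e^{\pm\eta\xi}\le1\pm\eta\xi+\eta^2|\xi|$, the processes

$$\exp\Big\{\pm\eta\sum(\xi_t-\mathbb E_{t-1}\xi_t)-\eta^2\sum\mathbb E_{t-1}|\xi_t|\Big\}$$

are supermartingales. Apply Markov's inequality at level $e^{2N}$ and a union bound, and note that $2N/(\eta T)\le\nu$. We get, simultaneously for all the sequences,

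$$\Big|\frac1T\sum_t(\xi_t-\mathbb E_{t-1}\xi_t)\Big|\le\frac\eta T\sum_t\mathbb E_{t-1}|\xi_t|+\nu . \tag{A.6}$$

*Step 2: a net for $D$.* With probability tending to one, $\sum_t|X_t|\le T^2$. Regard the numerator and denominator of $\widetilde m_g(z)$ as functions of $z/g$. Their derivatives of each fixed order are then $O(T^2)$.

Cut $[-R,R]$ into $O(R/(\eta g))$ intervals of length at most $\eta g$. Fix $j_0$ with $\eta^{j_0}\le T^{-8}$. On each interval, replace both functions by their Taylor polynomials of degree $j_0-1$, with coefficients rounded to multiples of $T^{-6}$. The errors are $O(T^{-6})$.

At a design point the denominator is at least $K(0)$, so the ratio changes by $O(T^{-4})$. Now truncate the ratio, subtract $m$, round the additive constant in $D$ to a multiple of $T^{-2}$, and clip at $\pm C_0$.

This yields a non-random class $\mathcal D$ with $\log|\mathcal D|=O(R\log T/(\eta g))=o(N)$. Some $D_0\in\mathcal D$ is within $1/T$ of $D$ at every design point in $[-R,R]$. By (A.3), the other design points have $\mu_X$-mass $o_p(\nu)$.

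*Step 3: the residuals.* Take a grid of mesh $\eta h$, and let $\mathcal A$ consist of all unions of the grid intervals that meet $[-R,R]$. Then $\log|\mathcal A|=o(N)$. Apply (A.6) to

$$\xi_t=1\{\epsilon_t-D_0(X_{t-1})\in A\},\qquad A\in\mathcal A,\ D_0\in\mathcal D .$$

The conditional mean of $\xi_t$ is $F(A+D_0(X_{t-1}))$.

For any Borel $A$, some $A'\in\mathcal A$ satisfies $A\cap[-R,R]\subset A'\subset A^{2\eta h}$. The laws involved put mass $o_p(\nu)$ outside $[-R,R]$, uniformly in $D_0$. Replacing the $D_0$ of Step 2 by $D$ moves all but a mass $o_p(\nu)$ by at most $1/T$. Hence $\widehat F\simeq\bar F$.

Next apply (A.6) to

$$\xi_t=1\{\epsilon_t\le y+D_0(X_{t-1})\}-1\{\epsilon_t\le y\},\qquad y\in T^{-1}\mathbb Z\cap[-R,R].$$

Here $\mathbb E_{t-1}|\xi_t|\le C|D_0(X_{t-1})|$, and $\|F_T-F\|_\infty=O_p(T^{-1/2})$. Monotonicity, the boundedness of $f$ and the tail bounds let us pass to all $y$, and from $D_0$ to $D$. This proves the bound on $\|\widehat F-\bar F\|_\infty$.

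*Step 4: the design.* Let $\mu'$ be the empirical law of $Y_1,\dots,Y_T$. It differs from $\mu_Y$ by $O_p(1/T)$, both in total variation and in $\|\cdot\|_1$. Put $\tilde\mu=\int G(\cdot-v(z))\,\mu_Y(dz)$. Then $\mu'(A)-\tilde\mu(A)$ is an average of martingale differences.

Using (A.6) with $\xi_t=1\{Y_t\in A\}$, $A\in\mathcal A$, gives $\mu'\simeq\tilde\mu$ as in Step 3. Convolution gives $\tilde\mu\simeq\bar\mu_Y$ and $\|\tilde\mu-\bar\mu_Y\|_j\le\|G-\bar G\|_j$. In particular, $\mu_Y\simeq\bar\mu_Y$.

On the $y$-grid of Step 3, Azuma's inequality gives $\max|\mu'-\tilde\mu|=O_p((\log T/T)^{1/2})$. Since $\bar\mu_Y$ is Lipschitz, monotonicity proves the claim for $j=\infty$.

For $j=1$, (A.3) gives

$$\mathbb E|\mu'(y)-\tilde\mu(y)|\le C\min\big\{(U(|y|)/T)^{1/2},\,U(|y|)\big\}\qquad(|y|\ge1),$$

and the bound $T^{-1/2}$ holds for $|y|<1$. By (A.1), the minimum is at most $a(T)/(T|y|)$ for $|y|\le a(T)$, and at most $(a(T)/|y|)^p/T$ beyond. Its integral is $O(r_1\log T)=o(r)$. The same calculation applies to $F_T-F$. ∎

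We now decompose the estimators. Let $(Y,b)$ be $(X,h)$, $(X,g)$ or $(X^*,h)$. Let $\widetilde m$ and $\widehat m$ be the corresponding fits (2), and put $\delta=\widehat m-m$. With $K_b=K(\cdot/b)/b$, define

$$\hat\pi(z)=\int K_b(z-y)\,\mu_Y(dy),\qquad W(z)=\frac1T\sum_tK_b(z-Y_{t-1})e_t,$$

$$B(z)=\int K_b(z-y)\{m(y)-m(z)\}\,\mu_Y(dy),\qquad M(z)=\int K_b(z-y)\{v(y)-m(y)\}\,\mu_Y(dy).$$

Wherever $\hat\pi>0$,

$$\widetilde m-m=(W+B+M)/\hat\pi,\qquad |\delta|\le|\widetilde m-m| . \tag{A.7}$$

Let $z_j=jb/2$, and call $I_j=[z_j,z_{j+1})$ a cell. Put

$$p_j=\mathbb E^\circ\mu_Y(I_j^{\,b}),\qquad N_\Lambda(\zeta)=b\sum_{|z_j|\ge\Lambda}\sup_{I_j}|\zeta| .$$

We will use that $\sum_jp_j\le C$ and that $b\sup_{I_j}|\zeta|\le2\int_{I_j}(|\zeta|+b|\zeta'|)$.

For $\lambda\ge1$, set $u=\lambda a(Tb)$ and $\Gamma=\Gamma(u)$. Let $e_t'$ be $e_t1\{|e_t|\le u\}$ minus its mean under $G$, and let $e_t''=e_t-e_t'$. Split $W=W_1+W_2$ accordingly. We have

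$$\mathbb E_{t-1}e_t'^2\le u^2\Gamma U(u),\qquad \mathbb E_{t-1}|e_t''|\le2u\Gamma U(u),\qquad U(u)\le\lambda^{-p}/(Tb).$$

The kernel weights are predictable. Hence, for $z\in I_j$ and derivatives of order $i=0,1,2$,

$$\mathbb E^\circ|b^iW_1^{(i)}(z)|^2\le C\lambda^2\Gamma r_b^2\,\frac{p_j}b,\qquad \mathbb E^\circ|b^iW_2^{(i)}(z)|\le C\lambda^{1-p}\Gamma r_b\,\frac{p_j}b . \tag{A.8}$$

**Lemma A.2.** *For $(X,h)$ and $(X,g)$, and also for $(X^*,h)$ if $h/g\to0$,*

$$N_0(B)+N_0(M)=o_p(r),\qquad \int_{|z|\ge\Lambda}\delta^\sharp dF\le(1+\Lambda)^{(1-q)/2}O_p(r_b)+o_p(r), \tag{A.9}$$

*where the bound in probability does not depend on $\Lambda\ge0$. Without any condition on $h/g$, we have $\sup|B|=o_p(r)$ in all three cases, and*

$$\int|D|\,d\mu_X+\int|\delta_g|\,d\mu_Y+\|\bar F-F\|_{TV}+\|\widehat F-F\|_\infty+\|\widehat F-F\|_1+\|\mu_Y-\bar\mu_Y\|_1=O_p(r_g)+o_p(r). \tag{A.10}$$

**Proof.** *Noise.* By (A.8) with $\lambda=1$,

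$$\mathbb E^\circ N_\Lambda(W)\le Cr_b\sum_{|z_j|\ge\Lambda}\big\{(\Gamma bp_j)^{1/2}+\Gamma p_j\big\}.$$

We have $\sum_jp_j(1+|z_j|)^q=O_p(1)$ and $\sum_{|z_j|\ge\Lambda}b(1+|z_j|)^{-q}\le C(1+\Lambda)^{1-q}$. The Cauchy–Schwarz inequality therefore gives

$$N_\Lambda(W)=(1+\Lambda)^{(1-q)/2}O_p(r_b).$$

*Bias.* The integrand in $B(z)$ is supported on $[z-b,z+b]$, and its derivative is bounded by $C/b$. By the symmetry of $K$, its integral against $\bar\mu_Y\in\mathcal S$ is $O(b^2f(z))$. Integrating the remainder by parts,

$$|B(z)|\le Cb^2f(z)+\frac Cb\int_{z-b}^{z+b}|\mu_Y-\bar\mu_Y| .$$

Consequently

$$N_0(B)\le Cb^2+C\|\mu_Y-\bar\mu_Y\|_1,\qquad \sup|B|\le Cb^2+C\|\mu_Y-\bar\mu_Y\|_\infty . \tag{A.11}$$

Directly from its definition, $N_0(M)\le C\int|v-m|\,d\mu_Y$.

*Sparse cells.* Call $I_j$ sparse if $\mu_Y(I_j)<c_0F(I_j)$. Let $E$ be the union of the sparse cells, and $A$ the union of their middle halves. For a constant $c_1$ not depending on $c_0$, Lemma A.1 gives

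$$c_1F(E)\le\bar\mu_Y(A)\le2\mu_Y(E)+C\nu\le2c_0F(E)+C\nu .$$

Taking $c_0=c_1/4$, we get $F(E)\le C\nu$.

On any other cell, $\hat\pi\ge cF(I_j)/b$. Neighboring cells have comparable $F$-mass, and $|\delta|\le2C_m$ everywhere. So (A.7) yields

$$\int_{|z|\ge\Lambda}\delta^\sharp dF\le C\{N_{\Lambda-1}(W)+N_0(B)+N_0(M)+\nu\}. \tag{A.12}$$

*Conclusion.* For $Y=X$ we have $M=0$, $G=\bar G$ and $b^2=o(r)$. Thus Lemma A.1, (A.11) and (A.12) prove (A.9) for the real chain.

Using (A.4) with $\zeta=\delta_g$ now bounds $\int|\delta_g|\,d\mu_Y$ as in (A.10), for both chains. Since $|\bar\epsilon|\le\|F_T-F\|_1$, the same bound holds for $\int|D|\,d\mu_X$.

Each of $\|\bar F-F\|_{TV}$, $\|\bar F-F\|_1$ and $\|\widehat F-F_T\|_1$ is at most $C\int|D|\,d\mu_X$. Lemma A.1 then gives the rest of (A.10).

Since $r_g\le r$ and $\eta\to0$, Lemma A.1 also gives $\|\widehat F-\bar F\|_\infty=o_p(r)$. By (A.11), $\sup|B|=o_p(r)$ for both chains.

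Finally, if $h/g\to0$, then $r_g=o(r)$ by (A.2). So (A.10)–(A.12) prove (A.9) for $(X^*,h)$. ∎

**Lemma A.3.** *For both chains and $b\in\{h,g\}$, simultaneously for all Lipschitz $\zeta$ supported in a fixed compact interval,*

$$\sup_x\Big|\frac1b\int\zeta\Big(\frac{y-x}b\Big)\mu_Y(dy)-\pi(x)\int\zeta\Big|\le o_p(1)\operatorname{Lip}(\zeta).$$

*In particular, $\sup|\hat\pi-\pi|=o_p(1)$.*

**Proof.** The maps $z\mapsto\mathsf P(z,A)$ are Lipschitz, uniformly in $A$. Comparing both $\bar\mu_Y$ and $\bar\mu_Y\mathsf P$ with $\mu_Y\mathsf P$, we get

$$\|\bar\mu_Y-\bar\mu_Y\mathsf P\|_{TV}\le\|\bar G-F\|_{TV}+C\int|v-m|\,d\mu_Y+C\|\mu_Y-\bar\mu_Y\|_1 .$$

The right side is $o_p(1)$ by (A.10). By contraction, the left side is at least $(1-\rho)\|\bar\mu_Y-\pi\|_{TV}$. Densities in $\mathcal S$ are uniformly Lipschitz, so the density of $\bar\mu_Y$ tends to $\pi$ uniformly. Now apply (A.5). ∎

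The last lemma shows that the later steps of a forecast are negligible.

**Lemma A.4.** *Let $h/g\to0$, and let $\widehat m$ be $\widehat m_h$, $\widehat m_g$ or $\widehat m_h^*$. Then*

$$\sup_{\theta,\phi}\Big|\int\big\{\phi(\widehat m(\theta+e))-\phi(m(\theta+e))\big\}\widehat F(de)\Big|=o_p(r),$$

*where $|\theta|\le C_m$ and $\phi$ ranges over twice differentiable functions with $|\phi'|,|\phi''|\le1$.*

**Proof.** Put $G_\theta=\widehat F(\cdot-\theta)$ and $\bar G_\theta=\bar F(\cdot-\theta)$. Then $G_\theta\simeq\bar G_\theta\in\mathcal S$, simultaneously in $\theta$. All bounds below are uniform in $\theta$ and $\phi$. For $\widehat m_g$ the claim follows from (A.4) and (A.9), so let $b=h$.

Fix $\Lambda,\lambda\ge1$, and let $I$ be the union of the cells that meet $[-\Lambda,\Lambda]$. By (A.4) and (A.9), the complement of $I$ contributes

$$\Lambda^{(1-q)/2}O_p(r)+o_p(r).$$

On $I$, $\hat\pi$ is bounded below by Lemma A.3, and $G_\theta(I_j)\le Ch$. Summing (A.8) over $j$ gives $N_0(W_2)=\lambda^{1-p}O_p(r)$, uniformly in $\lambda$. Truncation is Lipschitz, so deleting $W_2+B+M$ from (A.7) changes the integral over $I$ by

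$$C_\Lambda\lambda^{1-p}O_p(r)+o_p(r).$$

For fixed $\lambda$, (A.8) also gives $\int(W_1^2+h^2W_1'^2)=O_p(r^2)$, and hence $\int_IW_1^2\,dG_\theta=O_p(r^2)$. Since $C_m>\sup|m|$, the value of $\phi$ at the truncation of $m(z)+w$ is

$$\phi(m(z))+\phi'(m(z))w+O(w^2),$$

uniformly over all real $w$. With Lemma A.3, the remaining integral is therefore

$$\int_I\frac{\phi'(m)}{\pi}\,W_1\,dG_\theta+o_p(r).$$

Applying (A.5) on each cell replaces $G_\theta$ by $\bar G_\theta$, at a cost of

$$C_\Lambda\eta\int_I(|W_1|+h|W_1'|)=O_p(\eta r).$$

We are left with $\int_I\zeta W_1\,dz$, where $\zeta$ is random but $|\zeta|+|\zeta'|\le C_\Lambda$ on $I$.

The primitive $\int_{-\infty}^zW_1$ equals $T^{-1}\sum_tw_te_t'$, with predictable weights $w_t\in[0,1]$. Its second moment under $\mathbb E^\circ$ is at most $\lambda^2\Gamma a^2/(nT)=\lambda^2\Gamma r^2h$. Integration by parts now gives $\int_I\zeta W_1\,dz=O_p(rh^{1/2})$, uniformly over such $\zeta$.

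Let $T\to\infty$, then $\lambda\to\infty$, and then $\Lambda\to\infty$. ∎

### A.3 Proofs of the results in Section 3

**Proof of Lemma 3.1.** Let $\omega(u)=e^{iu}-1-iu$. Since $F$ and $\widehat F$ are centered,

$$\Psi_T(s)=n\,\mathbb E\,\omega(s\epsilon_1/a),\qquad \widehat\Psi_T(s)=h\sum_t\omega(s\hat\epsilon_t/a).$$

From $|\omega'(u)|\le\min(|u|,2)$ we get $|\Psi_T'(s)|\le2+|s|$ and $|\widehat\Psi_T'(s)|\le(2+|s|)\Gamma(a)$. The Arzelà–Ascoli theorem gives the convergent subsequences. The same bounds reduce the first claim to a fixed $s$.

Replacing $\hat\epsilon_t$ by $\epsilon_t$ changes $\widehat\Psi_T(s)$ by at most

$$\frac{s^2n}{a^2}\cdot\frac1T\sum_t|D(X_{t-1})|\,(|\epsilon_t|+C_0).$$

Here $n/a^2\le C$ by (A.2). The average tends to zero, because $D$ is bounded, $\int|D|\,d\mu_X=o_p(1)$ and $\mathbb E|\epsilon_1|<\infty$.

The sum $h\sum_t\omega(s\epsilon_t/a)$ has mean $\Psi_T(s)$, and $|\omega(su)|\le C_s\chi(u)$. The terms with $|\epsilon_t|>\lambda a$ have total expected modulus at most

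$$C_sn\lambda U(\lambda a)\le C_s\lambda^{1-p}.$$

The sum of the other terms has variance at most

$$C_s^2h^2T\lambda U(a)=C_s^2\lambda h .$$

This factor $h$ is the gain from localization. Letting $T\to\infty$ and then $\lambda\to\infty$ proves the first claim.

Finally, for $1\le|s|\le a$, (A.1) gives

$$-\operatorname{Re}\Psi_T(s)\ge cn(s/a)^2V(a/|s|)\ge cnU(a/|s|)\ge c|s|^p. \qquad ∎$$

**Proof of Theorem 3.1.** Define

$$\Xi_Y(x,J)=\frac1{a\pi(x)}\sum_{t=1}^TJ\Big(\frac{Y_{t-1}-x}h\Big)e_t .$$

*Step 1: the limit of $\Xi_Y$.* Let $x$ be fixed if $Y=X$, and let $x=X_T$ if $Y=X^*$. We use the principle of conditioning (Jakubowski, 1986), whose short argument we include.

Let $\Psi^G$ be $\Psi_T$ or $\widehat\Psi_T$, according to the chain. The conditional characteristic function of the $t$-th summand is

$$1+n^{-1}\Psi^G\big(sJ((Y_{t-1}-x)/h)/\pi(x)\big).$$

Let $\Pi_t$ be the product of the first $t$ of these factors. Only $O_p(n)$ factors differ from one, and they do so uniformly by $O_p(1/n)$. Taking logarithms and using Lemmas A.3 and 3.1, we obtain $\Pi_T/\varphi\to1$ in probability, where $\varphi=\varphi_{x,J}(s)\neq0$.

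Let $\sigma$ be the last $t\le T$ with $|\Pi_t|\ge|\varphi|/2$. This is a stopping time, because $|\Pi_t|$ is predictable and non-increasing. Also $\mathbb P(\sigma=T)\to1$. If $\Xi_\sigma$ is the partial sum up to $\sigma$, the martingale property gives

$$\mathbb E^\circ\big[e^{is\Xi_\sigma}\varphi/\Pi_\sigma\big]=\varphi .$$

Since $|\varphi/\Pi_\sigma|\le2$, it follows that $\mathbb E^\circ e^{is\Xi_Y(x,J)}-\varphi_{x,J}(s)\to0$ in probability. In particular, the continuous function (4) is a characteristic function.

For $x$ in a compact set, the laws $\mathcal L_{x,J}$ depend continuously on $x$ and have uniformly bounded densities. Moreover, $X_T$ is tight. The theorems of Lévy and Pólya, applied along subsequences, therefore give convergence in Kolmogorov distance.

*Step 2: the random origin in the real world.* Let $t_0=\lceil\log T\rceil$. Deleting the last $t_0$ terms changes $\Xi_X(x,J)$ by $O_p(t_0/a)=o_p(1)$, uniformly for $x$ in compact sets.

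Let $X'\sim\pi$ be independent of the data. The laws of $(X_0,\dots,X_{T-t_0},X_T)$ and $(X_0,\dots,X_{T-t_0},X')$ are within $C\rho^{t_0}$ in total variation, and they have the same last marginal. By Step 1 and dominated convergence, the conditional law of $\Xi_X(X_T,J)$ given $X_T$ approaches $\mathcal L_{X_T,J}$.

The same argument transfers bounds in probability on kernel-weighted sums of the $\epsilon_t$ from fixed $x$ to $x=X_T$. Let $W_g$ be the function $W$ for $(X,g)$. By stationarity $p_j\le Cg$, so (A.8) gives

$$\sup_{|z-X_T|\le g}\big(|W_g(z)|+g|W_g'(z)|\big)=O_p(r_g). \tag{A.13}$$

*Step 3: the estimators.* Write $x=X_T$. By (A.7) and Lemmas A.2 and A.3,

$$\Delta_1=r\,\Xi_X(x,K)+o_p(r),$$

the truncation being inactive with probability tending to one. This proves (5).

In the same way, $\delta_g(z)=W_g(z)/\pi(x)+o_p(r)$, uniformly for $|z-x|\le h$. For the bootstrap chain, $M(x)/\hat\pi(x)$ is a weighted average of $\delta_g$ over this window. Apply Lemma A.3 with $\zeta(u)=K(u)W_g(x+hu)$, whose Lipschitz constant is $O_p(r)$ by (A.13). Then (A.7) gives

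$$\Delta_1^*=r\,\Xi_{X^*}(x,K)+\frac1{\pi(x)}\Big\{\int K(u)W_g(x+hu)\,du-W_g(x)\Big\}+o_p(r).$$

If $\ell=0$, the middle term is $O_p(r_g)=o_p(r)$.

If $\ell>0$, the middle term is exactly $r\,\Xi_X(x,J_{h/g})$. The functions $J_{h/g}$ converge uniformly to $J_\ell$ and have a common compact support. The moment bounds leading to (A.8), applied to the weights $J_{h/g}-J_\ell$ and transferred by Step 2, show that this term is $rS_T+o_p(r)$, where $S_T=\Xi_X(x,J_\ell)$. Note that $J_\ell\not\equiv0$, since $\int u^2J_\ell=\int u^2K>0$.

Steps 1 and 2 now give (6) and the limit law of $S_T$. ∎

**Proof of Corollary 3.1.** Every subsequence has a further subsequence to which Theorem 3.1 applies. If $h/g\to0$, then (5) and (6) give the convergence.

Otherwise, choose such a subsequence with $\ell>0$. The limit law of $S_T$ has no atom. Hence, for suitable $s_0,\Lambda>0$, the event $\{|S_T|\ge s_0,\ |X_T|\le\Lambda\}$ eventually has probability above $1/2$. On this event,

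$$\mathrm{KS}(\Delta_1,\Delta_1^*)\ge\inf_{|x|\le\Lambda}\sup_u\{\mathcal L_{x,K}(u+s_0)-\mathcal L_{x,K}(u)\}-o_p(1).$$

The infimum is positive because these laws form a tight family. ∎

**Proof of Theorem 3.2.** By A1, A2 and induction in (9), $\partial_\theta H_j$ and $\partial^2_\theta H_j$ are bounded and jointly continuous in $(y,\theta)$. The density $\partial_yH_j$ is also jointly continuous, and $H_j(\cdot\,;\theta)\in\mathcal S$ for $|\theta|\le C_m$.

Let $\widehat m$ be any of the three fits. Define $\widehat H_j$ by (9) with $(\widehat m,\widehat F)$ in place of $(m,F)$. Then

$$\begin{aligned}(\widehat H_{j+1}-H_{j+1})(y;\theta)={}&\int(\widehat H_j-H_j)\big(y;\widehat m(\theta+e)\big)\widehat F(de)\\&+\int\big\{H_j(y;\widehat m(\theta+e))-H_j(y;m(\theta+e))\big\}\widehat F(de)\\&+\int H_j\big(y;m(\theta+e)\big)(\widehat F-F)(de).\end{aligned}$$

The second term is uniformly $o_p(r)$ by Lemma A.4. The third is at most $C\|\widehat F-F\|_1$ in modulus, which is $o_p(r)$ by (A.10). Also $|\widehat H_1-H_1|\le\|\widehat F-F\|_\infty=o_p(r)$. By induction,

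$$\sup_{y,\ |\theta|\le C_m}|\widehat H_k(y;\theta)-H_k(y;\theta)|=o_p(r). \tag{A.14}$$

The means of $H_j(\cdot\,;\theta)$ and $\widehat H_j(\cdot\,;\theta)$ obey the same recursions, and both equal $\theta$ for $j=1$. So they too differ uniformly by $o_p(r)$.

Densities in $\mathcal S$ are bounded below on compact sets. Hence (A.14) gives the same bound for the $\beta$ quantiles, uniformly for $\beta$ in compact subsets of $(0,1)$. These densities are also bounded above, so in both (7) and (8),

$$\Delta=\Phi\big(\widehat m_h(X_T),m(X_T)\big)+o_p(r),\qquad \Delta^*=\Phi\big(\widehat m_h^*(X_T),\widehat m_g(X_T)\big)+o_p(r).$$

By the implicit function theorem, $q_\beta(\theta)$ is continuously differentiable in $(\beta,\theta)$. Hence $\Phi$ is continuously differentiable, and it vanishes on the diagonal.

The proof of Theorem 3.1 shows that $\Delta_1$ and $\Delta_1^*$ are $O_p(r)$, and that $\delta_g(X_T)=o_p(r)$. The last fact, together with (A.14) and its versions for means and quantiles, proves (a). The mean value theorem proves (10).

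For any $c>0$, on the event $|d(X_T)|\ge c$, (11) follows from (10) and Theorem 3.1 by passing to subsequences. By stationarity, $\mathbb P(0<|d(X_T)|<c)$ does not depend on $T$, and it tends to zero with $c$. ∎

**Proof of Corollary 3.2.** The claim for the QPI is (10) in case (8).

The endpoints of the PPI are bootstrap quantiles of $X^*_{T+k}+\widehat X_{T+k}-\widehat X^*_{T+k}$. By Theorem 3.2, this variable is $X^*_{T+k}+o_p(1)$, and $Q_k^*$ approaches $Q_k\in\mathcal S$. The endpoints therefore differ by $o_p(1)$ from the corresponding quantiles of $Q_k$, which proves the claim for the PPI.

The proof of (10) is locally uniform in $\alpha$, the sensitivity is continuous in $\alpha$, and $c^*=O_p(r)$. Thus

$$Q_k(\widetilde I)=1-\alpha-c^*+d(X_T)\Delta_1+o_p(r).$$

Work along a subsequence as in Theorem 3.1, on the event $d(X_T)\ne0$. Let $L$ be the continuous distribution function of $d(X_T)$ times a variable with law $\mathcal L_{X_T,K}$.

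By (6) and (10), $L(c^*/r)\to\beta$ in probability. By (5), $L(d(X_T)\Delta_1/r+o_p(1))$ is asymptotically uniform given $X_T$. The conditional probability that $d(X_T)\Delta_1+o_p(r)\ge c^*$ therefore tends to $1-\beta$. ∎
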